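# On Training Fixed Sigmoidal Circuits in Polynomial Time up to an Exponentially Small Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to train a fixed feedforward architecture of any depth whose activation functions, like the standard sigmoid, are definable in the real exponential field. The input dimension is fixed as well, and the weights are arbitrary real numbers. For each such architecture we prove, without any conjecture, that there is a deterministic algorithm with the following guarantee. In time polynomial in $b$ and in the length of the training set, it finds weights which classify at least as many examples correctly as any weights classify with margin $2^{-b}$ in the input space. Alternatively, it finds exactly optimal weights for a training set within distance $2^{-b}$ of the given one. For independent random inputs with bounded densities, the exact optimum is found in expected polynomial time. The weights are returned in symbolic form, and we show that their binary form can be exponentially long.

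These results follow from a general theorem. For every set defined by a fixed first-order formula over the reals with exponentiation, unbounded quantifiers included, members can be distinguished in polynomial time from points at distance more than $2^{-b}$. Each algorithm contains finitely many constants and formulas whose existence we prove nonconstructively. Exact loading on all inputs remains open.

## 1 Introduction

The *loading problem* asks for weights with which a given architecture reproduces a given set of examples. Blum and Rivest [6] proved it NP-hard for threshold networks with two hidden nodes. DasGupta and Hammer [8] showed that even approximate loading is NP-hard in several more realistic settings, among them sigmoidal networks with separated outputs. All these reductions let the input dimension grow.

DasGupta and Hammer begin, however, with a more basic gap. For a *fixed* sigmoidal network no general bound on the training time was known. Even decidability was available only under Schanuel's conjecture, by the work of Macintyre and Sontag [21] and Macintyre and Wilkie [22]. In contrast, polynomial algorithms are known for fixed networks with threshold or piecewise polynomial activation functions [1, 20, 23]. At the end of [8] the authors ask which properties of a training set make loading hard. We show that, for a fixed architecture, any difficulty is confined to training sets exponentially close to degenerate ones.

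The obstacle is that the weights range over an unbounded set, and earlier positive results avoid it. Kernel methods learn sigmoidal networks under norm bounds [15]. For one hidden layer and binary inputs, the substitution $w\mapsto e^{-w}$ makes the problem algebraic [19], but this does not extend to more hidden layers, and it gives exponential degrees for inputs with many digits. The $\delta$-decision procedures of [14] require bounded quantifiers. When the architecture is part of the input, a general form of sigmoidal training is complete for the existential theory of the real exponential field [16], which is not known to be decidable. On the geometric side, the proof of Wilkie's conjecture [5] bounds the size of smooth parametrizations polylogarithmically in the accuracy, but it does not compute them for sets defined with unbounded quantifiers.

We do not bound the weights. Instead we prove that, at resolution $e^{-t}$, every bounded definable set has another description, in which all quantified variables are $O(t)$ and errors of size $e^{-Ct}$ are harmless. In such a description the exponential function can be replaced by a polynomial of degree $O(t)$. The closest earlier technique is that of Berarducci and Gallinaro [4]. They apply Ax's theorem in residue fields and lift residue fields together with the exponential function restricted to $(-1,1)$. We need a lifting which respects the exponential function on an infinitely long interval. Our use of exponential derivations follows Kirby [17], and our embedding argument adapts the method of van den Dries, Macintyre and Marker [12].

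The paper is organized as follows. Section 2 fixes the model and states the results which we quote. Section 3 proves the general theorem on definable sets (Theorem 5). Section 4 applies it to fixed architectures. We obtain optimal training up to a margin or a perturbation of $2^{-b}$ (Theorem 18), exact training on random inputs with bounded densities (Theorem 20), and an approximation scheme for the quadratic error on perturbed data (Theorem 21). The weights are given symbolically, and Theorem 22 shows that they cannot in general be written in binary in polynomial time. Section 5 lists open questions.

Throughout, the degree of the polynomial depends on the architecture. We prove that an algorithm exists for each architecture. We do not give an unconditional procedure which produces the algorithm from the architecture.

## 2 The Basic Model and Notations

We use the maximum norm $|\cdot|$ and the corresponding distance. A set or function is *definable* if it is first-order definable without parameters in $\mathbb R_{\exp}=(\mathbb R,0,1,+,\cdot,<,\exp)$. An *exponential polynomial* is a function $p(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$, where $p$ is a real polynomial. It is *integral* if $p$ has integer coefficients.

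An architecture $\mathcal A$ is an acyclic graph with $n$ inputs and one output node. Each node applies an activation function to an affine combination of its inputs. We always assume that the activation functions are total and definable. Examples are the sigmoid $\mathrm{sgd}(u)=1/(1+e^{-u})$, the threshold function $H$, the semilinear function, $\tanh$, and $\max\{0,u\}$. The weights and thresholds form a vector $w\in\mathbb R^W$, and the output $\beta_{\mathcal A}(w,x)$ is a definable function of $w$ and $x$.

A *training set* $P$ is a list of $m$ examples $(x_i;y_i)\in\mathbb Q^n\times\{0,1\}$, written in binary. Repetitions are allowed. "Polynomial time" means polynomial in the length of the input and in the value of the precision parameter $b$, on a Turing machine.

**Definition 1** *The weights $w$ classify $(x;y)$ with margin $\mu\ge0$ if $\beta_{\mathcal A}(w,x')=y$ whenever $|x'-x|\le\mu$. We denote by $\mathrm{opt}_\mu(P)$ the largest number of examples of $P$ which a single $w\in\mathbb R^W$ classifies with margin $\mu$.*

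Thus $\mathrm{opt}_0(P)/m$ is the optimal success ratio of [8]. The idea of comparing an algorithm with $\mathrm{opt}_\mu$ is taken from Ben-David and Simon [3].

**Definition 2** *A symbolic weight vector is a vector $w=g(\zeta)$, specified by a map $g$ from a fixed finite list of definable maps and a rational vector $\zeta$.*

Let $T_{\exp}$ be the theory of $\mathbb R_{\exp}$. Let $T_e$ be the theory of the real ordered field with the exponential function restricted to $(-1,1)$. In a model of $T_e$, we write $K\langle X\rangle$ for the definable closure of $K\cup X$ in the language of $T_e$. It is an elementary substructure. The *rank* $\mathrm{rk}$ of a model is the least size of a set which generates it under definable closure.

**Theorem 3**

**(a)** [27] *The theories $T_{\exp}$ and $T_e$ are model complete and o-minimal.*

**(b)** [25], see also [4, Proposition 4.10]. *Let $K$ be an ordered field and $E$ an increasing isomorphism from $(K,+)$ onto $(K^{>0},\cdot)$ with $E(a)\ge1+a$. If the restriction of $E$ makes $K$ a model of $T_e$, then $(K,E)$ is a model of $T_{\exp}$.*

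**(c)** [9, 11] *Let $L$ be a model of $T_e$ and $V$ a convex subring, with residue field $\bar V$ and value group $\Gamma$. With the induced restricted exponential function, $\bar V$ is a model of $T_e$. If $L$ has finite rank, then*
$$\mathrm{rk}\,L\ \ge\ \mathrm{rk}\,\bar V+\dim_{\mathbb Q}\Gamma .$$

The results of [9, 11] take the form (c) because $T_e$ is polynomially bounded with rational exponents.

We also use three standard consequences of o-minimality [10]. The sets in a definable family have a bounded number of connected components. The boundary of a definable set is nowhere dense. The type of an element over an elementary substructure is determined by its cut.

**Theorem 4** (Ax [2]) *Let $K$ be a field of characteristic zero and $\Delta$ a set of derivations of $K$ with common field of constants $C$. Let $a_1,\dots,a_q\in K$ be $\mathbb Q$-linearly independent modulo $C$, and let $u_i\in K^\times$ satisfy $Du_i=u_iDa_i$ for all $D\in\Delta$. Then*
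$$\mathrm{trdeg}_C\,C(a,u)\ \ge\ q+\mathrm{rank}\,(Da_i)_{D\in\Delta,\ i\le q}.$$

Finally, solvability of rational polynomial inequalities in a fixed number of real variables can be decided in time polynomial in their number, their degrees and the length of their coefficients [24].

## 3 Deciding Definable Sets up to a Small Distance

### 3.1 A General Theorem

**Theorem 5** *For every definable set $S\subseteq\mathbb R^d$ there is a deterministic polynomial time algorithm which, given $x\in\mathbb Q^d$ and $b\in\mathbb N$, accepts if $x\in S$ and rejects if $\mathrm{dist}(x,S)>2^{-b}$.*

The tolerance applies only to the point $x$. The formula defining $S$ keeps its exact meaning, whatever equations and quantifiers it contains. We note one consequence for computable analysis.

**Corollary 6** *A continuous definable function $f:[0,1]^d\to\mathbb R$ is polynomial time computable in the sense of [18] if and only if it has a polynomial modulus of continuity.*

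**Proof:** The condition is necessary for every function [18]. Conversely, apply Theorem 5 to $\{(x,y)\mid y\ge f(x)\}$. Rejection shows that $y<f(x)$. At a precision polynomial in $b$, acceptance shows that $y\ge f(x)-2^{-b}$. Hence $f(x)$ can be approximated by bisection. □

The rest of this section proves Theorem 5.

### 3.2 Lifting Approximate Zeros

Let $M$ be the ultrapower of $\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$. Real functions and relations extend to $M$ and keep their first-order properties. Fix $t\in M$ larger than all real numbers, and put
$$
\begin{aligned}
O&=\{a\in M : |a|\le e^{Nt}\text{ for some }N\in\mathbb N\},\\
\mathfrak m&=\{a\in M : |a|\le e^{-Nt}\text{ for all }N\in\mathbb N\},\\
I&=\{a\in M : |a|\le Nt\text{ for some }N\in\mathbb N\}.
\end{aligned}
$$
Then $O$ is a convex subring with maximal ideal $\mathfrak m$, and $k=O/\mathfrak m$ is an ordered field containing $\mathbb R$. We write $\bar a$ for the residue of $a$, and $a\equiv a'$ if $\bar a=\bar a'$.

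The exponential function maps $I$ onto the positive units of $O$, and $\mathfrak m$ onto $1+\mathfrak m$. It therefore induces an increasing isomorphism from the convex subgroup $\bar I=I/\mathfrak m$ of $k$ onto $k^{>0}$. In particular, an exponential polynomial maps $I^r$ into $O$ and respects $\equiv$.

**Lemma 7** *Let $G=(G_1,\dots,G_h)$ be exponential polynomials and $a\in I^q$. If $G(a)\equiv0$ and the Jacobian of $G$ at $a$ has rank $h$ modulo $\mathfrak m$, then $G(a')=0$ for some $a'\equiv a$.*

**Proof:** Keep $q-h$ variables fixed, so that the Jacobian $J$ at $a$ with respect to the others is invertible over $O$. Some $\Lambda\in O$, $\Lambda\ge1$, bounds both the operator norm of $J^{-1}$ and the Lipschitz constant of the Jacobian on the unit ball around $a$. Put $r=2\Lambda|G(a)|\in\mathfrak m$, so that $2\Lambda^2r\le1$.

Over the reals, these inequalities imply that $y\mapsto y-J^{-1}G(y)$ is a contraction of the closed ball of radius $r$ around $a$. Hence $G$ has a zero in this ball. This implication transfers to $M$. □

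**Lemma 8** *Let $a\in I^q$ have residues which are $\mathbb Q$-linearly independent modulo $\mathbb R$. Put $u_i=e^{\bar a_i}$ and $K=\mathbb R(\bar a,u)\subseteq k$. Let $\mathfrak p\subseteq\mathbb R[Y,U]$ be the ideal of polynomials vanishing at $(\bar a,u)$. For $g\in\mathfrak p$, let $\nabla g\in K^q$ be the residue of the gradient of $g(y,e^y)$ at $a$. If these vectors span a space of dimension $\rho$, then*
$$\mathrm{trdeg}_{\mathbb R}K\ \ge\ 2q-\rho\ \ge\ q .$$

**Proof:** We use induction on $q$. The case $q=0$ is trivial, so let $q\ge1$.

First, $\rho<q$. Otherwise Lemma 7 gives a point $a'\equiv a$ which is a nonsingular zero of $q$ exponential polynomials in $q$ variables. The nonsingular real zeros of such a system are isolated, and hence finite in number by o-minimality. So the system has no further nonsingular zeros in $M$. Thus $\bar a\in\mathbb R^q$, contrary to the assumption.

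Let $\Delta$ be the space of $\mathbb R$-derivations $D$ of $K$ with $Du_i=u_iD\bar a_i$ for all $i$. Such a derivation is determined by $v=(D\bar a_i)_i$. A vector $v\in K^q$ occurs if and only if $v\cdot\nabla g=0$ for all $g\in\mathfrak p$. Hence $\dim_K\Delta=q-\rho>0$.

Let $C$ be the common field of constants of $\Delta$. The group $\{\lambda\in\mathbb Z^q\mid\lambda\cdot\bar a\in C\}$ is a direct summand of $\mathbb Z^q$ of some rank $j<q$. A unimodular change of coordinates alters neither $K$ nor $\Delta$. We may therefore assume that $\bar a_1,\dots,\bar a_j\in C$ and that $\bar a_{j+1},\dots,\bar a_q$ are independent modulo $C$.

Then $u_1,\dots,u_j\in C$ as well, and the induction hypothesis gives $\mathrm{trdeg}_{\mathbb R}C\ge j$. Theorem 4, applied to the remaining coordinates, gives $\mathrm{trdeg}_CK\ge(q-j)+(q-\rho)$. Adding the two inequalities proves the lemma. □

We can now remove the rank condition from Lemma 7.

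**Theorem 9** *Let $F$ be an exponential polynomial and $a\in I^r$. If $F(a)\equiv0$, then $F(a')=0$ for some $a'\equiv a$.*

**Proof:** The classes of the $\bar a_i$ generate a free subgroup of the torsion-free group $\bar I/\mathbb R$. Let $s\in I^q$ represent a basis. Then $a\equiv c+Bs$ for a real vector $c$ and an integer matrix $B$. If $q=0$, then $F(c)\in\mathbb R\cap\mathfrak m=\{0\}$ and we take $a'=c$.

Otherwise apply Lemma 8 to $s$, and let $K$, $\mathfrak p$, $\rho$ be as there. After multiplication by a monomial in the $e^{y_i}$, the function $F(c+By)$ has the form $f(y,e^y)$ with $f\in\mathfrak p$.

The height of $\mathfrak p$ is $h=2q-\mathrm{trdeg}_{\mathbb R}K\le\rho$. Choose $g_1,\dots,g_h\in\mathfrak p$ with linearly independent $\nabla g_i$. The localization $R=\mathbb R[Y,U]_{\mathfrak p}$ is a regular local ring, so $\mathfrak pR/\mathfrak p^2R$ has dimension $h$ over $K$. By the product rule, $\nabla$ induces a $K$-linear map on this space. Hence the $g_i$ form a basis of it, and by Nakayama's lemma they generate $\mathfrak pR$. Consequently
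$$vf\in(g_1,\dots,g_h)\qquad\text{for some polynomial }v\notin\mathfrak p .$$

Lemma 7 gives $s'\equiv s$ with $g_i(s',e^{s'})=0$ for all $i$. (If $h=0$, take $s'=s$.) The element $v(s',e^{s'})$ has nonzero residue. So $f(s',e^{s'})=0$, and $a'=c+Bs'$ is the required zero. □

In terms of real numbers this is a Łojasiewicz inequality on growing boxes, with only a single exponential loss. For Łojasiewicz inequalities concerning general Pfaffian functions see [13].

**Corollary 10** *For every exponential polynomial $F$ and every $A\in\mathbb N$ there is $B\in\mathbb N$ with the following property. If $t\ge B$ and $a$ are real, $|a|\le At$, and $|F(a)|\le e^{-Bt}$, then $F$ has a real zero within distance $e^{-2t}$ of $a$.*

**Proof:** Otherwise choose a counterexample $(a_B,t_B)$ for every $B$. These sequences define an infinite $t\in M$ and a point $a\in I^r$ with $F(a)\equiv0$. No zero of $F$ in $M$ lies within distance $e^{-2t}$ of $a$. This contradicts Theorem 9. □

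### 3.3 Fields with a Logarithm

Every positive element of $k$ has a logarithm, but large elements have no exponential. We show that $k$ nevertheless determines the truth of all exponential formulas about its elements.

**Definition 11** *A logarithmic field is a model $K$ of $T_e$ together with a convex additive subgroup $D\ni1$ and an increasing isomorphism $E:D\to K^{>0}$ which extends the restricted exponential function. An embedding of $K$ into a model of $T_{\exp}$ is a field embedding $\sigma$ with $\sigma(E(a))=e^{\sigma(a)}$ for all $a\in D$.*

By Theorem 3(c), the field $k$ with $D=\bar I$ is a logarithmic field. An embedding preserves the order because $K$ is real closed. By Theorem 3(a) it is elementary for the language of $T_e$.

**Lemma 12** *Let $\sigma:K\to N$ and $\sigma':K\to N'$ be embeddings of a logarithmic field into models of $T_{\exp}$. For every tuple $a$ from $K$, the tuples $\sigma(a)$ and $\sigma'(a)$ satisfy the same formulas in the language of $T_{\exp}$.*

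**Proof:** Identify $K$ with $\sigma(K)$, and write $K=D\oplus A$ as a vector space over $\mathbb Q$. A positive $a\in A$ exceeds all of $D$. Hence $e^a$ exceeds all of $K$, and likewise $e^{\sigma'(a)}$ exceeds all of $\sigma'(K)$. Let $V$ be the convex hull of $K$ in $N$, and let $\mathfrak n$ be its maximal ideal.

**(1) A normal form.** Let $A'$ be a subspace of $A$. We claim that every positive element of $K\langle e^{A'}\rangle$ can be written as
$$c\,e^a(1+\varepsilon)\qquad\text{with } c\in K^{>0},\ a\in A',\ \varepsilon\in\mathfrak n. \tag{$*$}$$
The element lies in some $L=K_0\langle e^{a_1},\dots,e^{a_s}\rangle$, where $K_0$ is an elementary substructure of $K$ of finite rank $r$ and the $a_i\in A'$ are linearly independent. We may assume $s\ge1$. The rank of $L$ is at most $r+s$. The residue field of $V\cap L$ contains $K_0$, and the values of the $e^{a_i}$ are linearly independent. By Theorem 3(c), the residue field equals $K_0$ and these values span the value group. This gives $(*)$.

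**(2) Adjoining the exponentials of $K$.** Put $K_1=K\langle e^A\rangle$ and $D_1=K_1\cap V$. The field $K_1$ contains $e^K$. The logarithm of the element $(*)$ is
$$\log c+a+\log(1+\varepsilon). \tag{$**$}$$
It lies in $D_1$, because the logarithm near $1$ is definable in $T_e$. Conversely, by $(*)$ every element of $D_1$ has the form $c+\varepsilon$ with $c\in K$ and $\varepsilon\in\mathfrak n\cap K_1$. Its exponential $e^ce^\varepsilon$ lies in $K_1$. Thus $K_1$, with the exponential function on $D_1$, is a logarithmic field.

**(3) Extending $\sigma'$ to $K_1$.** We proceed along a well-ordered basis of $A$, taking unions at limit stages. Suppose that $\sigma'$ has been extended to a $T_e$-elementary map $\tau$ on $K\langle e^{A'}\rangle$ with $\tau(e^{a'})=e^{\sigma'(a')}$ for all $a'\in A'$. Let $a\in A\setminus A'$.

The element $e^a$ is larger than an element $c\,e^{a'}(1+\varepsilon)$ of the form $(*)$ if $a>a'$, and smaller if $a<a'$. The same rule compares $e^{\sigma'(a)}$ with the image of that element under $\tau$. So $e^a$ and $e^{\sigma'(a)}$ realize corresponding cuts, and $\tau$ extends by $e^a\mapsto e^{\sigma'(a)}$. The hypothesis on $\tau$ then holds for $A'+\mathbb Qa$.

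The resulting map on $K_1$ preserves logarithms by $(**)$. It is therefore an embedding of $K_1$ into $N'$.

**(4) Iteration.** Repeating the construction gives a chain $K\subseteq K_1\subseteq K_2\subseteq\cdots$ in $N$ with compatible embeddings into $N'$. Its union is a model of $T_e$ which is closed under exponentials and logarithms. By Theorem 3(b) it is a model of $T_{\exp}$. By Theorem 3(a), both its inclusion in $N$ and its embedding into $N'$ are elementary. □

### 3.4 Tests with Small Variables

Fix a nonempty definable set $S\subseteq[-1,1]^d$.

**Definition 13** *A test consists of an integral exponential polynomial $F(x,t,y)$, where $y$ is a finite tuple of variables, and positive integers $A,B$. Its value is*
$$\nu(x,t)=\min_{|y|\le At}|F(x,t,y)|.$$
*The test is sound if, for all real $x\in[-1,1]^d$ and $t\ge B$,*
$$\nu(x,t)\le e^{-Bt}\quad\Longrightarrow\quad \mathrm{dist}(x,S)\le e^{-t}.$$

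**Theorem 14** *There are finitely many sound tests and an integer $t_0$ such that, for every $x\in S$ and every real $t\ge t_0$, one of these tests satisfies $\nu(x,t)\le e^{-3Bt}$.*

**Proof:** Suppose not. There are only countably many tests. For every $j$, choose $x_j\in S$ and $t_j\ge j$ which violate the inequality for all sound tests among the first $j$ tests. These sequences define $x\in S(M)$ and an infinite $t\in M$ which violate it for every sound test. Form $I$, $\mathfrak m$ and $k$ with this $t$. We shall construct a sound test whose value at $(x,t)$ lies in $\mathfrak m$, which is a contradiction.

**(1) The equations which hold in $k$.** List all elements of $I$ as a family $(a_i)$ which begins with the coordinates of $x$ and with $t$. Repetitions are allowed. Introduce a constant symbol $c_i$ for every index, and write $c_x,c_t$ for the initial ones. Let $\Sigma$ consist of $T_{\exp}$ and all equations
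$$G(c_{i_1},\dots,c_{i_r})=0,$$
where $G$ is an integral exponential polynomial with $G(a_{i_1},\dots,a_{i_r})\equiv0$.

Let $N$ be a model of $\Sigma$. Send the residue of $G(a_{i_1},\dots,a_{i_r})$ to $G(c_{i_1},\dots,c_{i_r})$, for every integral $G$. The equations in $\Sigma$ make this a well-defined ring homomorphism. Its domain is all of $k$, since every element of $k$ is a difference of two exponentials. It is thus an embedding of the logarithmic field $k$ into $N$.

**(2) One equation suffices.** Let $\theta(X,T)$ be the formula $\mathrm{dist}(X,S)\le e^{-2T}$. By Lemma 12, all models of $\Sigma$ agree on $\theta(c_x,c_t)$. By compactness, $T_{\exp}$ and finitely many of the equations imply this sentence or imply its negation.

Summing the squares of these equations, we obtain an integral exponential polynomial $F$ and a tuple $y$ from $I$ with $F(x,t,y)\equiv0$. Moreover, one of the sentences
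$$\forall X,T,Y\ \big(F(X,T,Y)=0\to\theta(X,T)\big),\qquad \forall X,T,Y\ \big(F(X,T,Y)=0\to\neg\theta(X,T)\big)$$
belongs to $T_{\exp}$.

Theorem 9 gives a zero $(x',t',y')\equiv(x,t,y)$ of $F$ in $M$. Here $\mathrm{dist}(x',S)\le|x'-x|\in\mathfrak m$, whereas $e^{-2t'}\notin\mathfrak m$. So $\theta(x',t')$ holds, and it is the first sentence which belongs to $T_{\exp}$.

**(3) The test.** Choose $A\ge1$ with $|y|\le At$, and choose $B\ge3$ for $F$ and $A$ by Corollary 10. Let $X\in[-1,1]^d$, $T\ge B$ and $|Y|\le AT$ be real, with $|F(X,T,Y)|\le e^{-BT}$. Then $F$ has a zero $(X',T',Y')$ within distance $e^{-2T}$. By step (2),
$$\mathrm{dist}(X,S)\le e^{-2T}+e^{-2T'}\le(1+e^2)e^{-2T}\le e^{-T}.$$
So $(F,A,B)$ is sound. Its value at $(x,t)$ is at most $|F(x,t,y)|\in\mathfrak m$. □

**Proof of Theorem 5:** We may assume that $S$ is nonempty. Suppose first that $S$ and $x$ lie in $[-1,1]^d$. The algorithm contains the finitely many tests of Theorem 14. Let $t$ be the maximum of $b$, $t_0$ and their constants $B$.

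For each test, substitute $x$ and $t$, and replace the exponential function by its Taylor polynomial of degree $Ct$. On $[-At,At]$ the error of this polynomial is at most $e^{At}(eA/C)^{Ct}$ when $C\ge eA$. For a large enough constant $C$ we obtain a rational polynomial $\tilde F(y)$ with
$$|\tilde F(y)-F(x,t,y)|\le e^{-3Bt}\qquad\text{for } |y|\le At .$$
It has a fixed number of variables, degree $O(t)$, and coefficients of polynomial length. By [24] we can decide in polynomial time whether $|\tilde F(y)|\le8^{-Bt}$ for some $|y|\le At$. We accept if this happens for some test.

Since $2e^{-3Bt}\le8^{-Bt}$, every $x\in S$ is accepted. Since $8^{-Bt}+e^{-3Bt}\le e^{-Bt}$, soundness shows that every accepted $x$ has $\mathrm{dist}(x,S)\le e^{-t}\le2^{-b}$.

For general $S$, apply $\kappa(u)=u/(1+|u|)$ to each coordinate, and run the algorithm for $\kappa(S)$ on $\kappa(x)$. If $|\kappa(x)-\kappa(s)|\le\eta\le1/(2+2|x|)$, then $|x-s|\le4(1+|x|)^2\eta$. It therefore suffices to increase $b$ by $O(\log(2+|x|))$. □

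For a given finite list of tests and a given $t_0$, the assertion of Theorem 14 is a first-order sentence. Under Schanuel's conjecture the list can therefore be found by search [22]. Its existence, and hence Theorem 5, is unconditional.

## 4 Application to Neural Networks

### 4.1 Polynomially Many Candidates

The formula which expresses that $m$ examples can be loaded grows with $m$, so Theorem 5 does not apply directly. We first reduce the problem to finitely many fixed formulas. The argument is the one behind vertical decompositions [7].

**Lemma 15** *Let $A_{z,\pi}\subseteq\mathbb R^W$ be a definable family. There are finitely many definable maps $g(z_1,\dots,z_{2W},\pi)$ with the following property. For every $\pi$ and every finite nonempty set $Z$, the intersection $\bigcap_{z\in Z}A_{z,\pi}$ is empty or contains $g(z_1,\dots,z_{2W},\pi)$ for one of the maps and some $z_1,\dots,z_{2W}\in Z$.*

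**Proof:** Let $W=1$. The sets $A_{z,\pi}$ have a bounded number of boundary points, which can be listed by definable functions $\gamma_i(z,\pi)$. The boundary points for all $z\in Z$ divide the line into points and open intervals, and the intersection is a union of such pieces. Each piece contains one of the numbers
$$0,\qquad \gamma_i(z_1,\pi)\pm1,\qquad \tfrac12\big(\gamma_i(z_1,\pi)+\gamma_j(z_2,\pi)\big)\qquad(z_1,z_2\in Z).$$

For $W>1$, write $w=(w',v)$ and apply this case with $(w',\pi)$ as the parameter. A nonempty intersection then contains a point $(w',g(z_1,z_2,w',\pi))$. For each of the finitely many $g$, apply the induction hypothesis to the family
$$\{w'\mid (w',g(z_1,z_2,w',\pi))\in A_{z,\pi}\}$$
with parameter $(z_1,z_2,\pi)$, and substitute the resulting maps for $w'$. □

The next lemma is a standard covering bound, see [28]. A proof is in the appendix.

**Lemma 16** *For every definable $S\subseteq\mathbb R^r$ there is a constant $C$ such that, in every grid $a+h\{0,\dots,G-1\}^r$, at most $CG^{r-1}$ points lie within distance $h/3$ of the boundary $\partial S$. The points of $[0,1]^r$ within distance $\delta$ of $\partial S$ have volume $O(\delta)$.*

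Fix definable sets $A^1,\dots,A^c\subseteq\mathbb R^W\times\mathbb R^p$. A *constraint* is a pair $(l,z)$, and $w$ *satisfies* it if $(w,z)\in A^l$.

**Theorem 17** *There is a deterministic polynomial time algorithm which, given $b$ and constraints $(l_i,z_i)$, $1\le i\le m$, with rational $z_i$, computes*

- *rational $z_i'$ with $|z_i'-z_i|\le2^{-b}$, where equal coordinates are replaced by equal coordinates,*
- *a list of symbolic weight vectors, called candidates, and*
- *for each candidate, the exact set of constraints $(l_i,z_i')$ which it satisfies.*

*Every satisfiable subset of the constraints $(l_i,z'_i)$ is satisfied by a candidate.*

**Proof:**

**(1) Reduction to fixed relations.** Apply Lemma 15 with $l$ as an additional coordinate of $z$, and then substitute the finitely many values of this coordinate. This gives finitely many definable maps $g$. The candidates are the $O(m^{2W})$ vectors $g(z'_{i_1},\dots,z'_{i_{2W}})$. They have the last property for any choice of the $z_i'$.

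It remains to evaluate the fixed definable relations
$$\big(g(Z_1,\dots,Z_{2W}),Z\big)\in A^l$$
on the perturbed data. Their arity is $r=(2W+1)p$. Add all relations obtained by identifying variables. Let $\xi_1,\dots,\xi_N$ be the distinct numbers occurring as coordinates of the $z_i$. It suffices to choose perturbed numbers $\xi_j'$ and to evaluate each relation on all tuples of them with distinct indices.

**(2) Evaluating one relation.** Run the algorithms of Theorem 5 for a relation $S$ and for its complement, with tolerance $\delta$. At least one accepts. If only one does, we know the truth value. If both do, the closed ball of radius $\delta$ around the tuple meets the closures of both sets, and hence meets $\partial S$. In this case we call the tuple *undecided*.

**(3) Choosing the perturbation.** Let $G>N$ be a prime, $h=2^{-b}/G$, and $\delta\le h/3$. For a polynomial $f$ of degree less than $r$ over $\mathbb F_G$, put $\xi'_j=\xi_j+hf(j)$, where $f(j)$ is read as an element of $\{0,\dots,G-1\}$.

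If $f$ is chosen at random, any $r$ of its values are independent and uniform. By Lemma 16, the expected number of undecided tuples is $O(N^r/G)$. For a suitable $G=O(N^r)$ this is less than one, so some $f$ leaves no tuple undecided. We try all $G^r$ polynomials and use the first one which succeeds. □

### 4.2 The Success Ratio and the Failure Ratio

**Theorem 18** *For every fixed architecture with definable activation functions there are deterministic polynomial time algorithms for the following tasks.*

**(a)** *Given $P$, a rational $\mu\ge0$ and $b$, find a symbolic weight vector and at least $\mathrm{opt}_{\mu+2^{-b}}(P)$ examples of $P$ which it classifies with margin $\mu$.*

**(b)** *Given $P$ and $b$, find a training set $P'$ obtained by moving each point by at most $2^{-b}$, the number $\mathrm{opt}_0(P')$, and a symbolic weight vector which attains it. Equal points of $P$ remain equal in $P'$.*

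**Proof:** For (b), use one type of constraint for each label $y$, namely $\beta_{\mathcal A}(w,x)=y$ with parameter $x$. Apply Theorem 17 and select a candidate which satisfies the most constraints.

For (a), use the definable constraints "$w$ classifies $(x;y)$ with margin $\rho$", with parameter $(x,\rho)$. Take $\rho=\mu+2^{-b-1}$ and apply Theorem 17 with precision $b+2$. The ball of radius $\rho'$ around $x_i'$ contains the ball of radius $\mu$ around $x_i$. It is contained in the ball of radius $\mu+2^{-b}$ around $x_i$. Hence a candidate which satisfies the most constraints has the required property. □

Part (a) refers only to the original examples. With $\mu=0$, it loads every training set which can be loaded with margin $2^{-b}$. In part (b) the success ratio on $P'$ has relative error $0$, and the failure ratio of [8], when it is defined, equals $1$.

The symbolic weights can be used for prediction.

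**Observation 19** *The algorithms of Theorem 18 have randomized versions which, with probability at least $1-2^{-b}$, succeed and also provide a polynomial time evaluation procedure for the returned $w$. For every rational $x$ with $|x|\le2^b$, this procedure finds $x'$ with $|x'-x|\le2^{-b}$ and decides whether $\beta_{\mathcal A}(w,x')=1$.*

**Proof:** In step (3) of Theorem 17, choose the shifts independently and uniformly, with precision at least $b+1$. Now $G$ may be exponentially large. Choose $n$ further shifts, forming a vector $v$. Obtain $x'$ by rounding $x$ to the nearest point of $2^{-b}\mathbb Z^n$ and adding $v$.

There are $2^{O(b)}$ possible points $x'$ and polynomially many candidates $g(\zeta)$. Apply Lemma 16 also to the relations $\beta_{\mathcal A}(g(\zeta),x')=1$, with repeated variables identified. For a suitable $G=2^{O(b)}m^{O(1)}$, the probability that any of the tuples involved is undecided is at most $2^{-b}$. □

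### 4.3 Exact Training on Random Inputs

If the inputs carry even a very small amount of noise, neither a margin nor a perturbation is needed. The next theorem is a smoothed analysis in the sense of [26], with polylogarithmic dependence on the density bound.

**Theorem 20** *Fix an architecture with definable activation functions. Let $x_1,\dots,x_m\in[0,1]^n$ be independent random points with densities at most $\phi\ge2$, whose binary digits can be read on demand. The labels may depend on the points in any way. There is an algorithm which never errs and which, in expected time polynomial in $m$ and $\log\phi$, finds $\mathrm{opt}_0(P)$ and optimal weights of the form $g(x_{i_1},\dots,x_{i_{2W}})$. Within the same bound it decides whether the trained network outputs $1$ at a further independent point with density at most $\phi$.*

**Proof:** Use the candidates and relations of Theorem 18(b) on the unperturbed coordinates, including those of the further point. We evaluate the relations in rounds $s=1,2,\dots$.

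For a relation $S$ and a real tuple $\xi$, read an approximation $\tilde\xi$ with error at most $2^{-s}$. Apply Theorem 5, with tolerance $2^{-s}$, to the set $\{(z,\eta)\mid\mathrm{dist}(z,S)\le\eta\}$ and the point $(\tilde\xi,2^{-s})$. It accepts if $\xi\in S$, and acceptance implies $\mathrm{dist}(\xi,S)\le4\cdot2^{-s}$. Do the same for the complement of $S$. This decides $\xi$ unless it lies within distance $4\cdot2^{-s}$ of $\partial S$.

Any tuple of at most $r$ different coordinates has joint density at most $\phi^r$. By Lemma 16, round $s$ leaves some tuple undecided with probability $O((m\phi)^r2^{-s})$. The cost of round $s$ is polynomial in $m$ and $s$. Summation over $s$ gives the bound. □

### 4.4 The Quadratic Error

Now let the labels be arbitrary rational numbers, and put $E(P,w)=\sum_i(\beta_{\mathcal A}(w,x_i)-y_i)^2$. The infimum of this function need not be attained.

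**Theorem 21** *Fix an architecture with definable activation functions. Given $P$, $b$ and a rational $\epsilon\in(0,1]$, one can find a training set $P'$, with points and labels within $2^{-b}$ of those of $P$, and a symbolic weight vector $w$ with*
$$E(P',w)\le(1+\epsilon)\inf_{v\in\mathbb R^W}E(P',v)+2^{-b}.$$
*The algorithm is deterministic, and its time is polynomial in the input length, $b$ and $1/\epsilon$.*

**Proof:** The function $\beta_{\mathcal A}(0,x)$ is constant. So we can compute an integer $U$ of polynomial length with $E(P',0)\le U$ for all admissible $P'$. Define levels
$$\theta_j=\frac{2^{-b}}{2m}\Big(1+\frac\epsilon2\Big)^j,\qquad 0\le j\le J,$$
where $J$ is minimal with $\theta_J\ge2U$. Apply Theorem 17 to all constraints $(\beta_{\mathcal A}(w,x_i)-y_i)^2\le\theta_j$, with parameters $(x_i,y_i,\theta_j)$ and perturbations of at most $\epsilon\theta_0/10$. The perturbed levels are increasing and satisfy
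$$\theta_0'\le2^{-b}/m,\qquad \theta'_{j+1}\le(1+\epsilon)\theta_j',\qquad \theta_J'\ge U.$$

Let $\hat E(v)$ arise from $E(P',v)$ by rounding each summand up to the next level, or to $\infty$ if there is none. Then $\hat E(v)\ge E(P',v)$. If $E(P',v)\le U$, we also have $\hat E(v)\le(1+\epsilon)E(P',v)+2^{-b}$.

By Theorem 17, some candidate satisfies all constraints which a minimizer of $\hat E$ satisfies, and hence minimizes $\hat E$ too. We can compute $\hat E$ for every candidate, and we return the best one. □

### 4.5 The Length of the Weights

One might try to prove Theorem 18(a) by bounding the length of the weights and searching for them. This fails already for two hidden nodes.

**Theorem 22** *Consider the architecture which computes*
$$H\big(\alpha_1\,\mathrm{sgd}(a_1x_1+\theta_1)+\alpha_2\,\mathrm{sgd}(a_2x_2+\theta_2)+\theta\big).$$
*For every large $b$ there are $24$ examples with coordinates of $O(b)$ bits which can be loaded with margin $10^{-5}$, but for which every solution with rational $\alpha_1,\alpha_2,\theta$ needs more than $2^{b-3}$ bits to write these three numbers as binary fractions.*

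The proof is in the appendix.

## 5 Conclusion and open questions

Every fixed architecture with definable activation functions can be trained to global optimality in polynomial time, provided that we allow an exponentially small margin or perturbation and accept symbolic weights. No restriction on the depth or the weights, and no conjecture from number theory, is needed. The proofs for classification use only the definability of the network function. They therefore also cover fixed networks with shared weights, radial basis functions or softmax layers.

The following questions remain open.

1. Is exact loading decidable for every fixed sigmoidal architecture on all rational inputs? For general definable sets, removing the tolerance from Theorem 5 would require, for instance, an algorithm which decides whether $e^{e^x}=y$ for rational $x$ and $y$.

2. Can the tests of Theorem 14 be computed unconditionally for the formulas which arise from sigmoidal networks? For arbitrary formulas this would decide $T_{\exp}$.

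3. How does the exponent of $b$ depend on the architecture? Our compactness argument gives no bound.

4. Does Theorem 5 extend to Pfaffian activation functions, such as the Gaussian error function?

## References

[1] R. Arora, A. Basu, P. Mianjy and A. Mukherjee, Understanding deep neural networks with rectified linear units, International Conference on Learning Representations, 2018.

[2] J. Ax, On Schanuel's conjectures, Annals of Mathematics 93, pp. 252-268, 1971.

[3] S. Ben-David and H. U. Simon, Efficient learning of linear perceptrons, Advances in Neural Information Processing Systems 13, 2000.

[4] A. Berarducci and F. Gallinaro, On the elementary theory of the real exponential field, arXiv:2603.08365, 2026.

[5] G. Binyamini, D. Novikov and B. Zak, Wilkie's conjecture for Pfaffian structures, Annals of Mathematics 199, 2024; arXiv:2202.05305.

[6] A. Blum and R. L. Rivest, Training a 3-node neural network is NP-complete, Neural Networks 5, pp. 117-127, 1992.

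[7] B. Chazelle, H. Edelsbrunner, L. Guibas and M. Sharir, A singly exponential stratification scheme for real semi-algebraic varieties and its applications, Theoretical Computer Science 84, pp. 77-105, 1991.

[8] B. DasGupta and B. Hammer, On approximate learning by multi-layered feedforward circuits, Theoretical Computer Science 348, pp. 95-127, 2005.

[9] L. van den Dries, T-convexity and tame extensions II, Journal of Symbolic Logic 62, pp. 14-34, 1997.

[10] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[11] L. van den Dries and A. H. Lewenberg, T-convexity and tame extensions, Journal of Symbolic Logic 60, pp. 74-102, 1995.

[12] L. van den Dries, A. Macintyre and D. Marker, The elementary theory of restricted analytic fields with exponentiation, Annals of Mathematics 140, pp. 183-205, 1994.

[13] A. Gabrielov, Multiplicities of Pfaffian intersections, and the Łojasiewicz inequality, Selecta Mathematica 1, pp. 113-127, 1995.

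[14] S. Gao, J. Avigad and E. M. Clarke, Delta-decidability over the reals, Symposium on Logic in Computer Science, 2012.

[15] S. Goel, V. Kanade, A. Klivans and J. Thaler, Reliably learning the ReLU in polynomial time, Conference on Learning Theory, 2017.

[16] T. Hankala, M. Hannula, J. Kontinen and J. Virtema, Complexity of neural network training and ETR: extensions with effectively continuous functions, arXiv:2305.11833, 2023.

[17] J. Kirby, Exponential algebraicity in exponential fields, Bulletin of the London Mathematical Society 42, pp. 879-890, 2010.

[18] K.-I. Ko, Complexity Theory of Real Functions, Birkhäuser, 1991.

[19] J. Li, D. Reichman, R. Williams and T. Wu, New gate, weight and wire complexity bounds for sigmoid neural networks, arXiv:2611.21910, 2026.

[20] W. Maass, Agnostic PAC learning of functions on analog neural nets, Neural Computation 7, pp. 1054-1078, 1995.

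[21] A. Macintyre and E. D. Sontag, Finiteness results for sigmoidal "neural" networks, ACM Symposium on Theory of Computing, pp. 325-334, 1993.

[22] A. Macintyre and A. J. Wilkie, On the decidability of the real exponential field, in Kreiseliana, A K Peters, pp. 441-467, 1996.

[23] N. Megiddo, On the complexity of polyhedral separability, Discrete and Computational Geometry 3, pp. 325-337, 1988.

[24] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I-III, Journal of Symbolic Computation 13, pp. 255-352, 1992.

[25] J.-P. Ressayre, Integer parts of real closed exponential fields, in Arithmetic, Proof Theory, and Computational Complexity, Oxford University Press, pp. 278-288, 1993.

[26] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, Journal of the ACM 51, pp. 385-463, 2004.

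[27] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, Journal of the American Mathematical Society 9, pp. 1051-1094, 1996.

[28] Y. Yomdin and G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Mathematics 1834, Springer, 2004.

## APPENDIX

**Proof of Lemma 16:** The set $Z=\partial S$ is closed and nowhere dense. Take the closed cubes of side $h$ centered at the grid points. Translate them by a common vector of length less than $h/6$ so that no vertex lies in $Z$. If a grid point is within distance $h/3$ of $Z$, its cube still meets $Z$.

In such a cube, choose a face of minimal dimension which meets $Z$. Its dimension is at least one, and $Z$ misses its relative boundary. So its relative interior contains a whole connected component of the intersection of $Z$ with its affine hull. There are $O(G^{r-1})$ such affine hulls. By o-minimality each contributes a bounded number of components, and each face belongs to at most $2^r$ cubes. This proves the first assertion.

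For the second, we may assume $\delta\le1/3$. Take $h=3\delta$ and $G=\lceil1/h\rceil$, and integrate the first assertion over $a\in[0,h]^r$. The volume is at most $CG^{r-1}h^r=O(\delta)$. □

**Proof of Theorem 22:**

**(1) The examples.** Let $T=3\cdot2^b$, and for $0<r<T$ put
$$h_0(r)=r+\log(1-e^{-r})-\log(1-e^{r-T}).$$
Then $h_0'\ge1$ and $h_0(T-r)=T-h_0(r)$. Consider the intervals
$$J_1=[0.01,\,0.02],\qquad J_2=[2,3],\qquad J_3=[T/3,\,T/3+1]$$
and their mirror images under $r\mapsto T-r$. For each of the twelve endpoints $r$, take a positive example $(r,s^-)$ and a negative example $(r,s^+)$. Here $s^-$ and $s^+$ are multiples of $0.01$ such that $h_0(r)-s^-$ and $s^+-h_0(r)$ lie in $[0.01,0.02]$.

The graph $s=h_0(r)$ is the zero set of $e^r-1-(e^T-1)\,\mathrm{sgd}(s-T)$. Its slope is at most $102$ within distance $10^{-5}$ of the twelve endpoints. So this function has the correct strict sign on the closed ball of radius $10^{-5}$ around each example. As $R\to\infty$, the function $e^R\,\mathrm{sgd}(r-R)$ converges to $e^r$ uniformly on compact sets. Hence the architecture loads the examples with margin $10^{-5}$.

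**(2) The boundary of a solution.** Suppose that a solution has rational $\alpha_1,\alpha_2,\theta$ of total length $L\le2^{b-3}<T/22$. After clearing denominators they are integers of absolute value at most $2^L$.

Write the output activation as $\varphi(x_1)-\psi(x_2)$, with $\theta$ included in $\varphi$. Both functions are monotone, and the inequalities $\psi(s^-)\le\varphi(r)<\psi(s^+)$ force them to be strictly increasing. Since $\mathrm{sgd}(-u)=1-\mathrm{sgd}(u)$, we can write
$$\varphi(r)=A+(A'-A)\,\mathrm{sgd}(u(r)),\qquad \psi(s)=B+(B'-B)\,\mathrm{sgd}(v(s)).$$
Here $u$ and $v$ are affine with slopes $a,c>0$, the numbers $A,A',B,B'$ are integers, and $A'-A$ and $B'-B$ lie in $[1,2^L]$.

The function $h=\psi^{-1}\circ\varphi$ is smooth on $[0.01,T-0.01]$, and it is within $0.02$ of $h_0$ at the twelve endpoints. For large $T$, the mean value theorem gives $r_i\in J_i$ with
$$h'(r_1)\ge60,\qquad \tfrac12\le h'(r_2),\,h'(r_3)\le2. \tag{$\dagger$}$$
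The same holds in the mirror intervals. With $y=\varphi(r)$ and a constant $\lambda>0$, differentiation gives
$$h'(r)=\lambda\,\frac{(y-A)(A'-y)}{(y-B)(B'-y)}, \tag{$\ddagger$}$$
where all four factors are positive.

**(3) One hidden node is saturated.** The function $\log\varphi'$ is $a$-Lipschitz, and $\log\psi'$ is $c$-Lipschitz. Moreover $r_2-r_1\le3$ and $h(r_2)-h(r_1)\le8$. So $(\dagger)$ gives $3a+8c\ge\log30$, and hence $\max\{a,c\}\ge0.3$.

If $a\ge0.3$, put $\omega=u$ and $(C,C')=(A,A')$. Otherwise put $\omega=v\circ h$ and $(C,C')=(B,B')$. In both cases
$$\varphi(r)=C+(C'-C)\,\mathrm{sgd}(\omega(r)).$$
The function $\omega$ grows by at least $0.3(T/3-4)\ge T/11$ between $J_2$ and $J_3$, and also between $J_3$ and its mirror image. Thus $\omega\le-T/22$ on $J_3$, or $\omega\ge T/22$ on its mirror image. Replacing $\varphi(r)$ and $\psi(s)$ by $-\varphi(T-r)$ and $-\psi(T-s)$ exchanges these cases and preserves the properties of $h$ from step (2). So we may assume the first case.

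**(4) The contradiction.** The values $y_i=\varphi(r_i)$ satisfy
$$0<y_i-C\le2^Le^{-T/22}=o(1).$$
Since $A,A',B,B',C$ are integers, each factor in $(\ddagger)$ either equals $y-C$ or varies by a factor $1+o(1)$ over $y_1,y_2,y_3$. Hence
$$h'(r_i)=(1+o(1))\,\lambda'\,(y_i-C)^j\qquad(i=1,2,3)$$
for some $\lambda'>0$ and some $j\in\{-1,0,1\}$.

If $j=0$, this contradicts $h'(r_1)\ge30\,h'(r_2)$. If $j\ne0$, then $(\dagger)$ bounds the ratio $(y_3-C)/(y_2-C)$ by a constant. But this ratio equals $\mathrm{sgd}(\omega(r_3))/\mathrm{sgd}(\omega(r_2))\ge\frac12e^{T/11}$, again a contradiction. □
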